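\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\SCV}{\mathrm{SCV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

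\title{The Damping Cost of Concentrated Matrix-Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The powered-Fej\'er matrix-exponential laws of Battagliola and Peralta approximate the unit delay with unit damping, and their squared coefficient of variation is $\Theta(\log^3n/n^2)$ at order $n$. We determine how far this rate can be improved without more damping. Among all mean-one matrix-exponential laws whose total damping (minus the trace of a minimal generator) is at most $\tau$, the least variance is asymptotic to $4\log^2\tau/\tau^2$, with no restriction on the order. Placing all but $\eps$ of the mass in $[1-\delta,1+\delta]$ requires total damping asymptotic to $\log^2(1/\eps)/(4\delta)$ as $\delta,\eps\to0$. A closed-form family attains this cost, and every sequence that attains it distributes its damping over the frequencies by a semicircle law. Hence, at unit damping, exactly one of the three logarithms can be removed, and none can be removed if the Gaussian-type tail bound of the powered-Fej\'er laws is to be kept.
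\end{abstract}

\section{Introduction}\label{sec:intro}
A random time $X$ is a good substitute for a fixed delay when its squared coefficient of variation $\SCV(X)=\Var(X)/\E[X]^2$ is small. Phase-type laws of order $n$ satisfy $\SCV(X)\ge1/n$ \cite{aldous1987}, whereas numerically optimized matrix-exponential (ME) laws do much better \cite{horvath2016,horvath2020} and are used for Laplace inversion \cite{horvathnilt2020}. Battagliola and Peralta \cite{bp} proved that the advantage persists at large orders: their powered-Fej\'er (PF-CME) family has $\SCV=\Theta(\log^3n/n^2)$. They later showed that the optimum for real poles is asymptotic to $\pi^2/n^2$ \cite{bpreal}, and that damped trigonometric polynomials achieve $\SCV\le(1+o(1))/n^2$ \cite{bpharm}.

These later improvements use a second resource. All poles of a PF-CME law have real part $-1$, while its mean tends to $1$. At mean one, the poles in \cite{bpharm} have real parts of size $\log n$, and those in \cite{bpreal} have size $n$. Damping is relevant to computation because a mode with decay rate $\beta$ needs a weight $\e^\beta$ times its contribution at $t=1$, and large weights cost floating-point precision \cite{deniskin2025}. It is therefore natural to ask whether the logarithms in \cite{bp} come from the choice of kernel or from the low damping.

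This paper answers the question for the whole ME class, in terms of the total damping $T(X)$, the sum of the decay rates of all poles. We prove that every ME law satisfies
\begin{equation}\label{eq:window}
  \Prob\bigl(X\notin[a,b]\bigr)\ge\Bigl(\tfrac14\,\e^{-\sqrt{2(b-a)T(X)}}\Bigr)^{b/a},\qquad 0<a<b.
\end{equation}
The constant in the exponent is sharp for narrow windows and small probabilities (Theorem~\ref{thm:cost}). It is attained by an explicit family whose main poles lie on a half-ellipse. The framework of \cite{bp}, with every harmonic up to its degree counted, needs $4/\pi$ times as much damping. Theorem~\ref{thm:semicircle} explains the gap: optimal sequences must spread their damping according to a semicircle law. For the variance, Theorem~\ref{thm:variance} shows that the least SCV under the constraint $T(X)\E[X]\le\tau$ is asymptotic to $4\log^2\tau/\tau^2$. Corollary~\ref{cor:logs} then accounts for all three logarithms of PF-CME. Two are forced by its damping, and the third by its damping together with its light tails.

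The lower bounds rest on a Blaschke-product identity of the kind behind the Bode--Fano bounds and the sensitivity integral in control \cite{bode1945,fano1950,freudenberg1985}. The constructions use the cell decomposition of \cite{bp} and the classical windows of Bohman \cite{bohman1960} and Kaiser \cite{kaiser1980}. We know of no earlier concentration bounds for ME laws in terms of $T(X)$. Our constructions are designed for the asymptotic regime, and we make no claim about their performance at moderate orders.

We write $f\sim g$ for $f/g\to1$, and $f\asymp g$ or $f=\Theta(g)$ when this ratio eventually lies between two positive constants. Also, $x_+=\max(x,0)$, $\log^+x=(\log x)_+$, and $|E|$ is the Lebesgue measure of $E\subset\R$.

\section{The total-damping framework}\label{sec:background}

An ME law has a probability density $f(t)=\bm\alpha\,\e^{At}\bm s$ on $[0,\infty)$. Equivalently, its Laplace transform $F(z)=\E[\e^{-zX}]$ is rational and vanishes at infinity \cite[Chapter 4]{bladt2017}. We list the poles of $F$, with multiplicity, as
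\[
  p_j=-\beta_j+\ii\omega_j,\qquad \beta_j>0,\quad j=1,\dots,n,
\]
so that $n$ is the minimal order.

\begin{definition}[Total damping]\label{def:damping}
The total damping of an ME variable $X$ is $T(X):=\sum_{j=1}^n\beta_j$. For $\tau\ge1$ and $\delta,\eps\in(0,1)$, set
\begin{align*}
  v(\tau)&:=\inf\bigl\{\SCV(X):T(X)\E[X]\le\tau\bigr\},\\
  T^*(\delta,\eps)&:=\inf\bigl\{T(X):\Prob(|X-1|>\delta)\le\eps\bigr\},
\end{align*}
where $X$ ranges over ME variables of all orders.
\end{definition}

The product $T(X)\E[X]$ is scale invariant. A minimal representation has $-\tr A=T(X)$, and every representation with a stable matrix $A$ has $-\tr A\ge T(X)$. For a phase-type representation, $-\tr A$ is the sum of the holding rates.

Following \cite{bpharm}, we call a law \emph{harmonic} if its density is
\begin{equation}\label{eq:harmonic}
  f(t)=C\,\e^{-\beta t}G(\omega t),\qquad t\ge0,
\end{equation}
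with $C,\beta,\omega>0$ and $G$ a nonnegative trigonometric polynomial of degree at most $d$. The case $\beta=1$ is the common-damping framework of \cite{bp}. We have $T(X)\le(2d+1)\beta$, with equality when all frequencies are present. Let $T^{\mathrm H}(\delta,\eps)$ be the infimum of $(2d+1)\beta$ over harmonic laws with $\Prob(|X-1|>\delta)\le\eps$.

With $h=2\pi/\omega$ and $q=\e^{-\beta h}$, a harmonic density satisfies $f(t+h)=qf(t)$. Thus $X$ is the independent sum of $Y=X\bmod h$, which has the law of $X$ given $X<h$, and a geometric multiple of $h$. As in \cite[Lemma 3]{bp}, this gives
\begin{equation}\label{eq:cells}
  \Prob(X\ge h)=q,\qquad \E[X]=\E[Y]+\frac{hq}{1-q},\qquad \Var(X)=\Var(Y)+\frac{h^2q}{(1-q)^2}.
\end{equation}

\section{The Bohman and elliptic families}\label{sec:family}

Our first family keeps the damping and the period of PF-CME and changes only the kernel. Bohman's density \cite{bohman1960},
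\[
  p_{\mathrm B}(z)=\frac1{\pi^2}\left|\int_{-\pi/2}^{\pi/2}\e^{\ii\xi z}\cos\xi\,\dd\xi\right|^2
  =\frac{4\cos^2(\pi z/2)}{\pi^2(1-z^2)^2},
\]
has mean $0$, variance $1$ and characteristic function $\psi(\xi/\pi)$. Here $\psi(y)=(1-|y|)\cos\pi y+\pi^{-1}\sin\pi|y|>0$ for $|y|<1$, and $\psi(y)=0$ otherwise. Its discrete counterpart is the sine-weighted kernel used in \cite{bpharm}.

\begin{proposition}[Bohman family]\label{prop:bohman}
For $m\ge3$ let $h_m=2\log m+\log\log m$. Then
\[
  f(t)\propto\e^{-t}\sum_{|\ell|<m}\psi(\ell/m)\cos\frac{2\pi\ell(t-1)}{h_m},\qquad t\ge0,
\]
is a harmonic density with order and total damping $n=2m-1$. As $m\to\infty$, its mean tends to $1$ and its SCV is at most $(4+o(1))\log^2n/n^2$.
\end{proposition}

\begin{proof}
Write $h=h_m$ and $s=h/(2m)$, and let $Z$ have density $p_{\mathrm B}$. Comparing Fourier coefficients shows that the trigonometric sum, divided by $h$, is the density of $R=(1+sZ)\bmod h$ on $[0,h)$. It is therefore nonnegative, and all its $2m-1$ coefficients are nonzero. The variable $Y$ in \eqref{eq:cells} satisfies
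\[
  \E[(Y-1)^2]=\frac{\E[(R-1)^2\e^{-(R-1)}]}{\E[\e^{-(R-1)}]}.
\]
We have $R-1=sZ$ on the event $\{-1\le sZ<h-1\}$. Its complement has probability $O(s^3)$, and both integrands are at most $\e$. By dominated convergence, the denominator tends to $1$ and the numerator is
\[
  s^2\,\E[Z^2\e^{-sZ};\,-1\le sZ<h-1]+O(s^3)\sim s^2.
\]
Since $q=1/(m^2\log m)$, we have $h^2q=4s^2/\log m$. Hence \eqref{eq:cells} gives $\E[X]\to1$ and $\Var(X)\le(1+o(1))s^2$. Finally, $s\sim2\log n/n$.
\end{proof}

The second family is designed for the window problem. A harmonic density repeats its peak once per period and damps all frequencies of these copies at the same rate. The high frequencies of a smooth peak are already small, so they need less damping. We exploit this with a Kaiser-type window, in the exponential-of-semicircle form of \cite{barnett2019}, whose shape parameter decreases with time.

Fix $M\ge2$ and an integer $N\ge1$, and put $y_\ell:=\sqrt{1-\ell^2/N^2}$. For $c\in\R$ define
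\begin{equation}\label{eq:G}
  D(\theta):=\frac1N\left|\sum_{j=0}^{N-1}\e^{-j/N}\e^{\ii j\theta}\right|^2,\qquad
  G_c(\theta):=\sum_{|\ell|<N}y_\ell^2\,\e^{cy_\ell}\cos(\ell\theta)+2000M^5D(\theta).
\end{equation}
The polynomial $D$ has positive coefficients at all frequencies $|\ell|<N$, and its average over a period is at most $1$. Its role is to cover the negative side lobes of the sum.

\begin{lemma}[Kernel bounds]\label{lem:kernel}
For every $c\le3M/2$ we have $G_c\ge0$. Moreover,
\begin{align}
  G_c(\theta)&\le4000M^5D(\theta)&&\text{if }c\le N\dist(\theta,2\pi\Z)&&\text{(tail)},\label{eq:tail}\\
  G_c(\theta)&\ge\frac{N\e^{M-1}}{4\sqrt M}&&\text{if }c\ge M\text{ and }|\theta|\le1/N&&\text{(peak)}.\label{eq:peak}
\end{align}
\end{lemma}

\begin{proof}
With $y=\sqrt{1-x^2}$, let $a_c(x)=y^2\e^{cy}$ on $[-1,1]$ and $a_c=0$ elsewhere. Its transform $\hat a_c(\xi)=\int a_c(x)\e^{\ii\xi x}\dd x$ is real. We claim that, for $c\le3M/2$,
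\begin{equation}\label{eq:ahat}
  (1+\xi^2)\hat a_c(\xi)\ge-131M^5\ \text{ for all }\xi,\qquad
  (1+\xi^2)|\hat a_c(\xi)|\le131M^5\ \text{ if }c\le|\xi|.
\end{equation}

Suppose first that $c\le0$. Then $|\hat a_c|\le4/3$. On $(-1,1)$ we have $a_c'(x)=-x(2-w)\e^{-w}$ with $w=-cy\ge0$. On $[0,\infty)$, the function $(2-w)\e^{-w}$ has modulus at most $2$ and total variation $2+2\e^{-3}<2.1$. So $a_c'$ has variation at most $4.1$ on each half of $(-1,1)$, and it has jumps of size $2$ at $\pm1$. Two integrations by parts give $\xi^2|\hat a_c(\xi)|\le12.2$. Thus $(1+\xi^2)|\hat a_c(\xi)|\le14$ for all $\xi$.

Now let $c>0$, and put $\Lambda(w)=\sum_{k\ge0}w^k/(4^kk!^2)$. Substituting $x=\sin\phi$ and using the integral formula for the Bessel function $I_0(\sqrt w)=\Lambda(w)$, we get
\begin{align*}
  \hat a_c(\xi)-\hat a_{-c}(\xi)
  &=\int_{-\pi}^{\pi}\cos^3\!\phi\;\e^{c\cos\phi+\ii\xi\sin\phi}\,\dd\phi
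  =2\pi\,\partial_c^3\Lambda(c^2-\xi^2)\\
  &=2\pi\bigl(12c\,\Lambda''(c^2-\xi^2)+8c^3\Lambda'''(c^2-\xi^2)\bigr).
\end{align*}
This is positive when $|\xi|\le c$. When $|\xi|\ge c$, write $\rho=\sqrt{\xi^2-c^2}$. We have $\Lambda^{(k)}(-\rho^2)=(2\rho)^{-k}J_k(\rho)$ and $|J_k(\rho)|\le\min\{1,(\rho/2)^k/k!\}$ \cite[\S10.14]{nist}. Therefore $(1+\rho^2)|\Lambda''(-\rho^2)|\le1/3$ and $(1+\rho^2)|\Lambda'''(-\rho^2)|\le1/4$. As $1+\xi^2\le(1+c^2)(1+\rho^2)$,
\[
  (1+\xi^2)|\hat a_c(\xi)-\hat a_{-c}(\xi)|\le2\pi(4c+2c^3)(1+c^2)\le130M^5,
\]
where we used $c\le3M/2$ and $M\ge2$. Together with the bound for $\hat a_{-c}$, this proves \eqref{eq:ahat}.

By Poisson summation, the sum over $\ell$ in \eqref{eq:G} equals $N\sum_{j\in\Z}\hat a_c(N(\theta-2\pi j))$. For $|\theta|\le\pi$,
\[
  \sum_{j\in\Z}\frac{N}{1+N^2(\theta-2\pi j)^2}
  \le\frac{N}{1+N^2\theta^2}+\frac1{4N}
  \le\frac{15}{4}\cdot\frac{N}{1+N^2\theta^2}\le12D(\theta).
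\]
For the last step, sum the geometric series in $D$ and use $|1-\e^z|\le|z|$ for $\Re z\le0$, which gives $D(\theta)\ge(1-\e^{-1})^2N/(1+N^2\theta^2)$. Since $12\cdot131<2000$, both $G_c\ge0$ and \eqref{eq:tail} follow from \eqref{eq:ahat}.

Finally, if $|\theta|\le1/N$, every cosine in \eqref{eq:G} exceeds $1/2$. At least $N/\sqrt M$ indices satisfy $|\ell|\le N/\sqrt M$, and for these $y_\ell\ge y_\ell^2\ge1-1/M\ge1/2$. Keeping only these terms gives \eqref{eq:peak}.
\end{proof}

\begin{definition}[Elliptic density]\label{def:elliptic}
For $0<\delta<1$ and $M\ge2$, take $N:=\lceil(M/\delta+M/2)/\pi\rceil$ and $c(t):=M(3-t)/2$. The elliptic density is
\begin{equation}\label{eq:elliptic}
  f_{\delta,M}(t):=C\,\e^{-t}\,G_{c(t)}\bigl(\pi(t-1)\bigr),\qquad t\ge0,
\end{equation}
where $C>0$ is the normalizing constant.
\end{definition}

\begin{proposition}[Order, damping and window mass]\label{prop:elliptic}
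The density $f_{\delta,M}$ is ME of minimal order $4N-2$, and a variable $X$ with this density satisfies
\[
  T(X)\le\frac{\pi NM}{4}+4N+\frac M2,\qquad
  \Prob(|X-1|>\delta)\le10^6M^{11/2}\e^{-M}.
\]
\end{proposition}

\begin{proof}
Since $c(t)\le3M/2$, Lemma~\ref{lem:kernel} gives nonnegativity. Since $c(t)$ is affine, \eqref{eq:elliptic} is an exponential sum. Its coefficients are nonzero, and its exponents are the distinct numbers
\[
  -1-\tfrac12My_\ell+\ii\pi\ell\quad\text{and}\quad-1+\ii\pi\ell,\qquad|\ell|<N.
\]
The first group lies on a half-ellipse. The order follows, and so does the bound on $T(X)$, because $\sum_{|\ell|<N}y_\ell\le1+\pi N/2$.

We check that \eqref{eq:tail} applies whenever $|t-1|>\delta$. For $t\le2$ we have $c(t)\le M+M|t-1|/2\le\pi N|t-1|$. For $2\le t\le3$ we have $c(t)\le\pi N(3-t)$, and for $t\ge3$ we have $c(t)\le0$. The unnormalized mass outside the window is thus at most
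\[
  4000M^5\int_0^\infty\e^{-t}D(\pi(t-1))\,\dd t\le\frac{8000M^5}{1-\e^{-2}}\le10^4M^5.
\]
By \eqref{eq:peak}, the interval $[1-1/(\pi N),1]$ has unnormalized mass at least $\e^{M-2}/(4\pi\sqrt M)\ge\e^M/(100\sqrt M)$. Dividing the two bounds completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $X$ is an arbitrary ME variable, and repeated poles are allowed. For $x>0$, define its \emph{damping profile} by
\begin{equation}\label{eq:U}
  U_x(\xi):=\frac12\sum_{j=1}^n\log\frac{(x+\beta_j)^2+(\xi-\omega_j)^2}{(x-\beta_j)^2+(\xi-\omega_j)^2}
  =\sum_{j=1}^n\int_{|x-\beta_j|}^{x+\beta_j}\frac{s\,\dd s}{s^2+(\xi-\omega_j)^2}.
\end{equation}
The second expression shows that $U_x\ge0$ and that
\begin{equation}\label{eq:bode}
  \int_\R U_x(\xi)\,\dd\xi=2\pi\sum_{j=1}^n\min(x,\beta_j)\le2\pi T(X).
\end{equation}
We first show that concentration forces the profile to be large at every frequency present in the peak.

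\begin{lemma}[Profile bound]\label{lem:profile}
Let $x>0$, $0<\delta<1$ and $\Prob(|X-1|>\delta)\le\eps$. Then the entire function
\[
  g_x(z):=\frac{\E\bigl[\e^{xX-\ii z(X-1)};\,|X-1|\le\delta\bigr]}{1+\eps\,\e^{(1+\delta)x}}
\]
satisfies $\log^+|g_x(\xi)|\le U_x(\xi)$ for all real $\xi$.
\end{lemma}

\begin{proof}
Let $B(z)=\prod_j(z-p_j)/(z+\bar p_j)$ and $F_0(z)=\E[\e^{-zX};\,|X-1|\le\delta]$. The zeros of $B$ cancel the poles of $F$, so both
\[
  B(z)F(z)\qquad\text{and}\qquad\e^{(1+\delta)z}B(z)\bigl(F(z)-F_0(z)\bigr)
\]
are analytic and bounded on $\Re z\le0$. On the imaginary axis $|B|=1$, so their moduli there are at most $1$ and $\eps$, respectively. By the Phragm\'en--Lindel\"of principle, the same bounds hold in the half-plane. At $z=-x+\ii\xi$ they give $|B(z)F_0(z)|\le1+\eps\e^{(1+\delta)x}$. At this point $|B(z)|=\e^{-U_x(\xi)}$, and $|F_0(z)|$ is the modulus of the numerator of $g_x(\xi)$. Hence $|g_x(\xi)|\le\e^{U_x(\xi)}$, and the claim follows from $U_x\ge0$.
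\end{proof}

It remains to bound $\int\log^+|g_x|$ from below. For windows we use the next lemma. Its inequality \eqref{eq:area} is a subharmonic form of the classical bound on the height of a hull in terms of its half-plane capacity; see \cite[Section 3.4]{lawler2005} for that notion. Equality holds for $u(z)=\Re\sqrt{1-z^2}$.

\begin{lemma}[Logarithmic area]\label{lem:area}
Let $u\ge0$ be continuous and subharmonic on $\mathbb C$, with $u(z)\le1+|\Im z|$. For $R>0$ put $k_R(t)=1-\sqrt{(1-R^2/t^2)_+}$. Then
\begin{align}
  u(0)&\le\frac R2+\frac1{\pi R}\int_\R k_R(t)u(t)\,\dd t,\label{eq:weighted}\\
  u(0)^2&\le\frac2\pi\int_\R u(t)\,\dd t.\label{eq:area}
\end{align}
Moreover, for $y\in(-R,R)$ there is an absolutely continuous probability measure $\nu_{y,R}$ on $\{t\in\R:|t|\ge R\}$, independent of $u$, such that
\begin{equation}\label{eq:slit}
  u(y)\le\sqrt{R^2-y^2}+\int u\,\dd\nu_{y,R}.
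\end{equation}
\end{lemma}

\begin{proof}
In the upper and lower half-planes, $u(z)-|\Im z|$ is subharmonic and bounded above, so it is at most the Poisson integral of $u|_\R$. Averaging over $|z|=r$ and using the submean inequality gives
\[
  u(0)\le\frac{2r}\pi+\int_\R\frac1{\pi^2t}\log\left|\frac{r+t}{r-t}\right|u(t)\,\dd t.
\]
The kernel is nonnegative and even in $t$. We average over $r\in(0,R)$ with the probability density $r/(R\sqrt{R^2-r^2})$, whose mean is $\pi R/4$. For $t>0$, integration by parts and the Hilbert transform of the semicircle give
\[
  \int_0^R\log\left|\frac{r+t}{r-t}\right|\frac{r\,\dd r}{\sqrt{R^2-r^2}}
  =\mathrm{p.v.}\!\int_{-R}^R\frac{\sqrt{R^2-r^2}}{t-r}\,\dd r=\pi t\,k_R(t).
\]
This proves \eqref{eq:weighted}. If $u(0)>0$, taking $R=u(0)$ and using $k_R\le1$ gives \eqref{eq:area}.

For \eqref{eq:slit}, consider $u(R\sin w)-R\Re\cos w$ on the strip $|\Re w|\le\pi/2$. It is subharmonic, and it is bounded above because $|\Im\sin w|\le\Re\cos w$ there. Its boundary values at $\pm\pi/2+\ii s$ are $u(\pm R\cosh s)$. Bounding it at $w=\arcsin(y/R)$ by the Poisson integral for the strip gives \eqref{eq:slit}.
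\end{proof}

\begin{theorem}[Window inequality]\label{thm:window}
Every ME variable $X$ satisfies \eqref{eq:window} for all $0<a<b$.
\end{theorem}

\begin{proof}
By scaling, take $[a,b]=[1-\delta,1+\delta]$. The right side of \eqref{eq:window} is below $1/4$, so we may suppose that $\Prob(|X-1|>\delta)\le\eps$ for some $\eps\in(0,1/2]$. Set
\begin{equation}\label{eq:scaled}
  L:=\log\frac1\eps,\quad x:=\frac{L}{1+\delta},\quad
  u(z):=\frac1L\log^+\Bigl|g_x\Bigl(\frac{Lz}\delta\Bigr)\Bigr|,\quad
  V(y):=\frac1L\,U_x\Bigl(\frac{Ly}\delta\Bigr).
\end{equation}
The denominator of $g_x$ equals $2$. Thus $|g_x(z)|\le\e^{L+\delta|\Im z|}$, so $u$ satisfies the hypotheses of Lemma~\ref{lem:area}. Also $g_x(0)\ge\e^{(1-\delta)x}/4$. With Lemma~\ref{lem:profile} and \eqref{eq:bode}, we obtain
\begin{equation}\label{eq:facts}
  u(0)\ge\frac{1-\delta}{1+\delta}-\frac{\log4}{L},\qquad u\le V\text{ on }\R,\qquad
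  \int_\R V\le\frac{2\pi\delta\,T(X)}{L^2}.
\end{equation}
Now \eqref{eq:area} yields
\begin{equation}\label{eq:Lbound}
  \frac{1-\delta}{1+\delta}\,L\le2\sqrt{\delta\,T(X)}+\log4.
\end{equation}
An ME density is analytic, so $\Prob(|X-1|>\delta)>0$. Taking $\eps$ equal to this probability gives \eqref{eq:window}.
\end{proof}

For the variance we need to know how many frequencies a peak must contain. Bohman's inequality \cite{bohman1960} says that a characteristic function supported in $[-\Omega,\Omega]$ forces variance at least $\pi^2/\Omega^2$. General ME laws need not use an interval of frequencies, so we prove a version for arbitrary sets. The proof uses periodization, as in Benedicks \cite{benedicks1985}.

\begin{lemma}[Size of the spectrum]\label{lem:spectrum}
If $\E[Z^2]\le1$ and $\varphi(\xi)=\E[\e^{-\ii\xi Z}]$, then $|\{\xi\in\R:\varphi(\xi)\ne0\}|\ge2\pi$.
\end{lemma}

\begin{proof}
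Let $E=\{\xi>0:\varphi(\xi)\ne0\}$. By symmetry we must show that $|E|\ge\pi$. We may assume $|E|<\infty$, so that $\varphi$ is integrable and $Z$ has a density $p$. The function $\cos y+y^2/\pi$ has minimum $\pi/4$, attained at $\pm\pi/2$. Hence $\Re\varphi(\xi)\ge\pi/4-\xi^2/\pi$, and $(0,\pi/2)\subset E$.

We claim that all but countably many $\lambda\in(0,\pi)$ have a positive integer multiple in $E$. Discard the countably many $\lambda$ with a multiple that is an isolated zero of $\varphi$, and suppose that a remaining $\lambda$ has no multiple in $E$. Then each $k\lambda$ with $k\ne0$ is an accumulation point of zeros of the $C^2$ function $\varphi$. By Taylor's formula, $\varphi$, $\varphi'$ and $\varphi''$ vanish there. With $P=2\pi/\lambda>2$, comparison of Fourier coefficients gives, for almost every $z$,
\[
  \sum_{k\in\Z}p(z+kP)=\frac1P,\qquad
  \sum_{k\in\Z}\bigl((z+kP)^2-1\bigr)p(z+kP)=\frac{\E[Z^2]-1}{P}\le0.
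\]
For $z\in(1,P-1)$ all factors $(z+kP)^2-1$ are positive, so these relations are incompatible. This proves the claim, and therefore
\[
  \frac\pi2\le\sum_{k\ge1}\int_{\pi/2}^{\pi}\ind_E(k\lambda)\,\dd\lambda
  =\int_E\ \sum_{\xi/\pi<k<2\xi/\pi}\frac1k\ \dd\xi.
\]
The last sum is empty for $\xi\le\pi/2$. If it is nonempty with least index $k_0$, all its indices lie in $[k_0,2k_0)$, so it is at most $1$. Thus $|E\cap(\pi/2,\infty)|\ge\pi/2$, and $|E|\ge\pi$.
\end{proof}

\section{Asymptotics and comparisons}\label{sec:comparison}

We now match the lower bounds with the families of Section~\ref{sec:family}, first for windows and then for the variance.

\begin{theorem}[Cost of a window]\label{thm:cost}
As $\delta\to0$ and $\eps\to0$, at arbitrary relative rates,
\[
  T^*(\delta,\eps)\sim\frac{\log^2(1/\eps)}{4\delta},\qquad
  T^{\mathrm H}(\delta,\eps)\sim\frac{\log^2(1/\eps)}{\pi\delta}.
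\]
The first value is attained asymptotically by elliptic densities, and the second by harmonic densities with $\beta=1$.
\end{theorem}

\begin{proof}
Put $L=\log(1/\eps)$ and $M=L+6\log L$, so that $M\sim L$ and $M^{11/2}\e^{-M}=o(\eps)$. The lower bound for $T^*$ is \eqref{eq:Lbound}. The upper bound follows from Proposition~\ref{prop:elliptic}, in which $N\sim L/(\pi\delta)$.

For the upper bound on $T^{\mathrm H}$, use \eqref{eq:G} with $N=\lceil M^2/(2\pi\delta)\rceil$ and take
\[
  f(t)\propto\e^{-t}G_M\bigl(2\pi(t-1)/M\bigr).
\]
This law is harmonic with period $M$ and $(2d+1)\beta=2N-1\sim L^2/(\pi\delta)$. By \eqref{eq:tail}, the part of $[0,M)$ outside the window has unnormalized mass at most $4000M^6$. By \eqref{eq:peak}, the interval $[1-M/(2\pi N),1]$ has unnormalized mass at least $\sqrt M\,\e^{M-2}/(8\pi)$. Since $\Prob(X\ge M)=\e^{-M}$, we get $\Prob(|X-1|>\delta)=O(M^{11/2}\e^{-M})=o(\eps)$.

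For the lower bound on $T^{\mathrm H}$, take a sequence of admissible laws \eqref{eq:harmonic}. We may assume that $(2d+1)\beta\le L^2/\delta$, $\delta<1/5$ and $\eps<1/2$. If $h<2\delta$, some multiple of $h$ lies in $[2\delta,4\delta]$. Shifting the window to the left by this multiple gives an interval in $[0,1-\delta]$ of probability at least $1-\eps$, which is impossible. So $h\ge2\delta$, and shifting the window to the right by $h$ gives $\eps\ge q(1-\eps)$. Hence $\beta h\ge L-1$.

We next show that the top frequency satisfies $d\omega\ge(1-o(1))L/\delta$. Otherwise $d\omega\le\rho L/\delta$ along a subsequence, for some $\rho<1$. Fix $R\in(\rho,1)$ and use the notation \eqref{eq:scaled}. The inequality $\log(1+s)\le s$ in \eqref{eq:U} gives $U_x(\xi)\le2xT(X)/(|\xi|-d\omega)^2$ for $|\xi|>d\omega$. For real $|y|\ge R$ it follows that
\[
  u(y)\le V(y)\le\frac{2\delta}{(R-\rho)^2}\longrightarrow0.
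\]
Then \eqref{eq:slit} gives $u(0)\le R+o(1)$, which contradicts \eqref{eq:facts}. Combining the two estimates,
\[
  (2d+1)\beta\ge\frac{(d\omega)(\beta h)}\pi\ge(1-o(1))\frac{L^2}{\pi\delta}.\qedhere
\]
\end{proof}

In the elliptic family, the damping at a given frequency is essentially proportional to the height of a semicircle. This feature is necessary for optimality.

\begin{theorem}[Semicircle law]\label{thm:semicircle}
Consider a sequence of ME variables with $\Prob(|X-1|>\delta)\le\eps$, where $\delta,\eps\to0$ and $T(X)\sim L^2/(4\delta)$ with $L=\log(1/\eps)$. Then, for every bounded uniformly continuous $\phi:\R\to\R$,
\[
  \frac1{T(X)}\sum_{j=1}^n\beta_j\,\phi\Bigl(\frac{\delta\omega_j}{L}\Bigr)
  \longrightarrow\frac2\pi\int_{-1}^1\phi(y)\sqrt{1-y^2}\,\dd y.
\]
\end{theorem}

\begin{proof}
Use the notation \eqref{eq:scaled}. By \eqref{eq:facts} and \eqref{eq:weighted} with $R=1$,
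\begin{equation}\label{eq:chain}
  \frac\pi2-o(1)\le\int_\R k_1u\le\int_\R u\le\int_\R V\le\frac{2\pi\delta\,T(X)}{L^2}=\frac\pi2+o(1).
\end{equation}
In particular $\int(1-k_1)u\to0$. We have $0\le u\le1$ on $\R$, and $1-k_1$ is bounded away from zero on $|t|\ge1+\eta$ for each $\eta>0$. Hence $\int_{|t|>1}u\to0$. Since $\nu_{y,1}$ is absolutely continuous, \eqref{eq:slit} now gives $\limsup u(y)\le\sqrt{1-y^2}$ for each $|y|<1$.

Write $u_*(y)=\sqrt{(1-y^2)_+}$. Dominated convergence on $(-1,1)$ shows that $\int_\R(u-u_*)_+\to0$. Also $\int u\to\pi/2=\int u_*$, so $u\to u_*$ in $L^1(\R)$. As $V\ge u$, \eqref{eq:chain} shows that $V\to u_*$ in $L^1(\R)$ too.

It remains to pass from $V$ to the poles. By \eqref{eq:bode} and \eqref{eq:chain}, $\sum_j(\beta_j-x)_+=o(T(X))$. Thus the poles with $\beta_j>2x$ carry damping $o(T(X))$. By \eqref{eq:U}, every other pole contributes to $V$ a mixture of Cauchy densities centered at $\delta\omega_j/L$, with scales at most $3\delta$ and total mass $2\pi\delta L^{-2}\min(x,\beta_j)$. Since $\delta\to0$,
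\[
  \int_\R\phi V=\frac{2\pi\delta}{L^2}\sum_{j=1}^n\beta_j\,\phi\Bigl(\frac{\delta\omega_j}{L}\Bigr)+o(1).
\]
The left side tends to $\int\phi u_*$, and $2\pi\delta/L^2\sim\pi/(2T(X))$.
\end{proof}

For the variance, by contrast, harmonic laws are asymptotically optimal.

\begin{theorem}[Variance--damping law]\label{thm:variance}
Every sequence of mean-one ME variables with $\sigma^2=\Var(X)\to0$ satisfies
\begin{equation}\label{eq:varcost}
  T(X)\ge(1-o(1))\,\frac1\sigma\log\frac1{\sigma^2}.
\end{equation}
Moreover, $v(\tau)\sim4\log^2\tau/\tau^2$ as $\tau\to\infty$, and the Bohman family attains this rate and constant.
\end{theorem}

\begin{proof}
The variables $(X-1)/\sigma$ are tight. It therefore suffices to prove \eqref{eq:varcost} along a subsequence on which they converge in law to some $Z$, necessarily with $\E[Z^2]\le1$. Fix $\theta\in(0,1)$. By Lemma~\ref{lem:spectrum}, there are a compact set $Q$ with $|Q|\ge2\pi\theta$ and a constant $c>0$ such that $|\E[\e^{-\ii yZ}]|\ge2c$ for $y\in Q$.

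Apply Lemma~\ref{lem:profile} with $x=\log\sigma^{-2}$, $\delta=1/x$ and $\eps=\sigma^2x^2$, which is allowed by Chebyshev's inequality. The denominator of $g_x$ is then $1+\e x^2$. Since $|\e^w-1|\le2|w|$ for $|w|\le1$, we have, uniformly in real $\xi$,
\[
  \Bigl|\E\bigl[\e^{(x-\ii\xi)(X-1)};\,|X-1|\le\delta\bigr]-\E\bigl[\e^{-\ii\xi(X-1)}\bigr]\Bigr|\le2x\sigma+\eps\longrightarrow0.
\]
The characteristic functions of $(X-1)/\sigma$ converge uniformly on $Q$. So eventually $|g_x(\xi)|\ge c\,\e^x/(1+\e x^2)$ whenever $\sigma\xi\in Q$. By Lemma~\ref{lem:profile} and \eqref{eq:bode},
\[
  2\pi T(X)\ge\frac{2\pi\theta}{\sigma}\bigl(x-O(\log x)\bigr).
\]
Letting $\theta\uparrow1$ proves \eqref{eq:varcost}.

The function $\sigma^{-1}\log\sigma^{-2}$ decreases on $(0,1)$. If $\sigma\le2\theta\log\tau/\tau$ with $\theta<1$ fixed and $\tau\to\infty$, then \eqref{eq:varcost} gives $T(X)\ge(1-o(1))\tau/\theta>\tau$. By scale invariance, $v(\tau)\ge(4-o(1))\log^2\tau/\tau^2$. For the converse, apply Proposition~\ref{prop:bohman} with $m=\lfloor\theta\tau/2\rfloor$, and let $\tau\to\infty$ and then $\theta\uparrow1$.
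\end{proof}

We return to PF-CME. The tail condition \eqref{eq:gauss} below holds, with $\kappa=\sqrt2$, for a normal variable of mean $1$ and variance $\sigma_n^2$.

\begin{corollary}[The three logarithms]\label{cor:logs}
Let $X_n$ be ME variables of order at most $n$, with $\E[X_n]\to1$ and variances $\sigma_n^2$, where $n\to\infty$ along any sequence.
\begin{enumerate}
\item[(i)] If all poles have real part at least $-1$, then $\SCV(X_n)\ge(4-o(1))\log^2n/n^2$. The Bohman family attains this bound.
\item[(ii)] If all poles have real part at least $-1$ and, for some constant $\kappa>0$ and all large $n$,
\begin{equation}\label{eq:gauss}
  \Prob\bigl(|X_n-1|>\kappa\,\sigma_n\sqrt{\log n}\bigr)\le1/n,
\end{equation}
then $\SCV(X_n)\ge(1-o(1))\log^3n/(16\kappa^2n^2)$. The PF-CME family satisfies these hypotheses for some $\kappa$, so its rate is optimal under them up to a constant factor.
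\item[(iii)] If $\SCV(X_n)\le C/n^2$ for a constant $C$, then $T(X_n)/n\ge(2/\sqrt C-o(1))\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The hypothesis on the poles in (i) and (ii) gives $T(X_n)\le n$. Part (i) follows from Theorem~\ref{thm:variance} and Proposition~\ref{prop:bohman}, and part (iii) follows from \eqref{eq:varcost}. In (ii), put $\delta_n=\kappa\sigma_n\sqrt{\log n}$. Along any subsequence violating the conclusion we would have $\delta_n\to0$. Theorem~\ref{thm:cost} then gives $n\ge(1-o(1))\log^2n/(4\delta_n)$, which rearranges to the stated bound.

It remains to verify \eqref{eq:gauss} for PF-CME. The law of index $m$ has period $h_m$, power $r_m=\lceil\log m\rceil$, order $n\asymp m\log m$, mean tending to $1$ and variance $\sigma^2\asymp\log m/m^2$ \cite[Theorem 6]{bp}. The proof of \cite[Theorem 5]{bp} shows that the region $|t-1|>10h_m/(\pi m)$, denoted $I_2$ there, carries a fraction $O((\pi^2/400)^{r_m}m\sqrt{r_m})$ of the mass of the first period. This is $o(m^{-2})$ because $\pi^2/400<\e^{-7/2}$. The later periods carry mass $1/(m^2\log m)$. For large $m$, therefore,
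\[
  \Prob\Bigl(|X-1|>\frac{10h_m}{\pi m}\Bigr)\le\frac1{m^2}\le\frac1n.
\]
Since $h_m/m\asymp\sigma\sqrt{\log n}$, this implies \eqref{eq:gauss} for a suitable $\kappa$.
\end{proof}

Part (iii) shows that the logarithmic growth of the damping in \cite{bpharm} is necessary for any ME family with a quadratic rate. Table~\ref{tab:comparison} compares the families by both measures of size.

\begin{table}[ht]
\centering\small
\caption{Concentration against the order $n$ and against $\tau=T(X)\E[X]$. By Theorem~\ref{thm:variance}, the last row is asymptotically optimal in $\tau$ among all ME laws.}
\label{tab:comparison}
\vspace{0.4em}
\begin{tabular}{@{}llll@{}}
\toprule
Family & $\tau$ & SCV in terms of $n$ & SCV in terms of $\tau$\\
\midrule
Erlang & $n^2$ & $1/n$ & $\tau^{-1/2}$\\
Real-pole optimum at order $n$ \cite{bpreal} & $\sim n^2$ & $\sim\pi^2/n^2$ & $\sim\pi^2/\tau$\\
PF-CME \cite{bp} & $\sim n$ & $\Theta(\log^3n/n^2)$ & $\Theta(\log^3\tau/\tau^2)$\\
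Harmonic construction \cite{bpharm} & $\Theta(n\log n)$ & $O(1/n^2)$ & $O(\log^2\tau/\tau^2)$\\
Bohman (Proposition~\ref{prop:bohman}) & $\sim n$ & $\sim4\log^2n/n^2$ & $\sim4\log^2\tau/\tau^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The trace of the generator limits the concentration of an ME law, however large its order. We have found the sharp asymptotic form of this limit for the variance and for narrow windows of high probability. At the damping of PF-CME, the rate $\log^3n/n^2$ can be lowered to $(4+o(1))\log^2n/n^2$ and no further, and under the tail bound \eqref{eq:gauss} it can be lowered only by a constant factor.

For a fixed window $[1-\delta,1+\delta]$ with $0<\delta<1$, Theorem~\ref{thm:window} and Proposition~\ref{prop:elliptic} show that the least probability of missing it with total damping at most $T$ is $\exp(-\Theta(\sqrt T))$ as $T\to\infty$. They place the coefficient of $\sqrt T$ between $2\sqrt{\delta/(1+\delta/2)}$ and $2\sqrt\delta\,(1+\delta)/(1-\delta)$. We have not determined its exact value for fixed $\delta$.

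\end{document}
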